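# How many product terms does a DNF formula need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $k$-term DNF formula is the sign of a polynomial on $\{-1,1\}^n$ with $O(nk^2)$ product terms. We show that this classical bound is essentially optimal, even with arbitrary degree and real weights. It is tight within a factor $O(\log k)$ when $n$ and $k$ are polynomially related, and within a factor $(nk^2)^{o(1)}$ whenever $k=2^{o(n)}$. For terms of at most $l=O(\log k)$ literals, with $n$ unrestricted, the worst case is $\Theta(k\min\{2^l,k^2\})$. We also exhibit a nearly balanced $k$-term DNF on which, for fixed $\epsilon>0$, every polynomial threshold function of degree $k^{o(1)}$ with at most $k^{2-\epsilon}$ product terms has error $1/2+o(1)$ under the uniform distribution.

## 1 Introduction

The logical analysis of data (LAD) [8] seeks a simple Boolean function which agrees with a set of classified observations. Anthony [3] bounded the error of two kinds of explanation: DNF formulae with few terms, and polynomial threshold functions with few product terms. In each case the bound is roughly proportional to the number of terms. The two kinds are linked in [3] by the assertion that, when the variables take the values $\pm1$, a $k$-term DNF is a polynomial threshold function with $k$ product terms. This assertion is incorrect. An error bound of the same order for DNF is easily recovered without it, but a question remains: how many product terms are really needed?

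This number, known as the density, is also the size of a threshold-of-parities circuit. It has been much studied for general Boolean functions [5, 15, 16]. For a $k$-term DNF on $n$ variables, the sampling method of Bruck and Smolensky [6] gives the upper bound $O(nk^2)$; see also [13] and [14, Chapter 5]. Representations of this kind underlie Jackson's algorithm for learning DNF [10].

The usual lower bounds fall well short of this. Every $k$-term DNF has correlation at least $1/(2k+1)$ with some parity [10], so Bruck's spectral bound [5] cannot exceed $2k+1$. There are also too few formulae for counting to close the gap. We know of no earlier lower bound of larger order than $nk$.

We show that $nk^2$ is the right answer, to within a factor $O(\log k)$ when $n$ and $k$ are polynomially related, and with a somewhat larger loss for all $k=2^{o(n)}$. In particular, a disjunction of $k$ disjoint conjunctions of $\lceil2\log_2k\rceil$ literals has density $\Theta(k^3)$. For polynomials of degree $k^{o(1)}$, we show further that $k^{2-o(1)}$ product terms can be necessary merely to gain a constant advantage over guessing.

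Section 2 fixes notation and Section 3 gives the upper bounds, which use known techniques. The lower bounds for exact representation are in Section 4, and those concerning accuracy are in Section 5.

## 2 Formulae and polynomials

We use throughout what [3] calls the nonstandard convention. A Boolean function maps $\{-1,1\}^n$ to $\{0,1\}$, and the literal $u_i$ is true when $x_i=1$. A *$k$-term DNF* is a disjunction of at most $k$ conjunctions of literals. It is a *$k$-term-$l$-DNF* if each conjunction has at most $l$ literals.

For $S\subseteq[n]$, put $x_S=\prod_{i\in S}x_i$. The *product terms* of a polynomial $p=\sum_Sw_Sx_S$ are the non-empty sets $S$ with $w_S\ne0$. The function $\operatorname{sgn}(p)$ is $1$ where $p>0$ and $0$ elsewhere. For positive integers $P$ and $d$, the class $\mathcal P_P(n,d)$ consists of the functions $\operatorname{sgn}(p)$ for which $p$ has degree at most $d$ and at most $P$ product terms. By lowering $w_\emptyset$ slightly, we may always assume that $p$ is nowhere zero. The *density* $\operatorname{den}(f)$ is the least number of product terms in a polynomial $p$, of any degree, with $f=\operatorname{sgn}(p)$.

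Given a Boolean function $g$, we write $g^{\vee b}$ for the disjunction of $b$ copies of $g$ on disjoint *blocks* of variables. A product term *touches* a block if it contains one of its variables. The main example is the tribes function
$$T_{k,l}=(u_1\wedge\dots\wedge u_l)^{\vee k}.$$

Expectations and measures on the cube are uniform unless another distribution is indicated, and $\log$ is to base 2. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

We record some elementary facts. If $p$ has at most $s$ product terms, then
$$\|p\|_\infty\le(s+1)\,\mathbf E|p|,\qquad \|p\|_\infty^2\le(s+1)\,\mathbf Ep^2, \tag{1}$$
because $|w_S|\le\mathbf E|p|$ and $\sum w_S^2=\mathbf Ep^2$. If, in addition, $|p|\le R$ outside a set of measure at most $1/(2s+2)$, then $\mathbf Ep^2\le R^2+\frac12\mathbf Ep^2$, so
$$\mathbf Ep^2\le2R^2. \tag{2}$$

Finally, the conjunction and the disjunction of $n$ variables each have density at least $n$. For, given fewer than $n$ product terms, linear algebra over $\mathbf F_2$ supplies a non-empty set of variables whose negation changes none of them. Neither function has such a symmetry.

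## 3 From patterns to product terms

An *extension* of a data set is a Boolean function agreeing with all its classifications. The basic LAD method produces an extension which is a disjunction of conjunctions, called *patterns*. Suppose that $m$ points are drawn independently from a distribution $\mu$ and classified by a hidden function $f$. The *error* of a function $h$ is $\mu(h\ne f)$.

There are at most $(2n+1)^{kl}+1$ functions with a $k$-term-$l$-DNF. By the standard bound for finite classes [4], with probability at least $1-\delta$ every extension of this form has error at most
$$\frac{kl\ln(2n+1)+\ln(2/\delta)}{m}. \tag{3}$$

In [3], a bound of this order is derived by turning each pattern into one product term. However, a product of $\pm1$ variables is a parity, and already $u_1\wedge u_2\notin\mathcal P_1(2,2)$. The following conversions are valid. The first is the sampling argument of [6], and the last uses a small-bias construction from [2].

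**Proposition 3.1** *Let $f$ be a $k$-term-$l$-DNF on $n$ variables, where $k\ge2$ and $l\ge1$.*

*(a) For every distribution $\mu$ and every $P\ge1$, some function in $\mathcal P_P(n,l)$ has error at most $\exp(-P/(8k^2))$.*

*(b) The function $f$ belongs to $\mathcal P_P(n,l)$ for*
$$P=\min\{\,k2^l,\ 6nk^2,\ 6k^3l,\ 4k^3\lceil l/\log k\rceil^2\,\}.$$

**Proof:** We may assume that there are exactly $k$ patterns, all satisfiable. Each is the average of the suitably signed monomials $\pm x_S$, as $S$ ranges over the subsets of its variables. Adding the patterns gives the bound $k2^l$.

Choose a pattern uniformly, and then one of its signed monomials uniformly. At a given point, the expectation is $0$ if $f=0$ and at least $1/k$ if $f=1$. Average $P$ independent choices and compare the result with $1/(2k)$. By Hoeffding's inequality, each point is misclassified with probability at most $\exp(-P/(8k^2))$. This proves (a). With $\mu$ uniform and $P=6nk^2$, the error is less than $2^{-n}$, and hence is zero. Only $kl$ variables can occur in $f$, so $6k^3l$ also suffices.

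For the last bound, put $r=\lceil l/\log k\rceil$ and let $Q$ be a power of 2 with $kr\le Q<2kr$. For a given pattern, let $y\in\mathbf F_2^l$ record its false literals. Choose an $\mathbf F_2$-linear injection $y\mapsto\pi_y$ into the polynomials of degree less than $r$ over $\mathbf F_Q$. Then
$$Q^{-2}\sum_{a,z\in\mathbf F_Q}(-1)^{\operatorname{Tr}(a\pi_y(z))}$$
is the proportion of $z$ with $\pi_y(z)=0$. It equals $1$ when the pattern holds and lies in $[0,1/k)$ otherwise. Each summand is a signed monomial in the variables of the pattern. Adding over the patterns, and subtracting a constant slightly less than 1, represents $f$ with at most $kQ^2$ product terms. $\square$

## 4 Exact representation

Let $M(n,k)$ be the largest density of a $k$-term DNF on $n$ variables, so that $M(n,k)\le6nk^2$. We now state the two main lower bounds. Neither places any restriction on degree or weights.

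**Theorem 4.1** *Let $k\ge2$.*

*(a) For each $A\ge1$ there is $c_A>0$ such that, whenever $k^{1/A}\le n\le k^A$,*
$$M(n,k)\ge c_A\frac{nk^2}{\log k}.$$

*(b) There are absolute constants $c,C>0$ such that, whenever $n\ge C\log^2k$,*
$$M(n,k)\ge c\,\frac{nk^2}{\log k\,\log^2(nk)}.$$

*(c) If $n\to\infty$ and $\log k=o(n)$, then $M(n,k)=(nk^2)^{1-o(1)}$.*

**Theorem 4.2** *For each $A\ge1$ there is $c_A>0$ such that, for $k\ge2$ and $1\le l\le k^A$,*
$$\operatorname{den}(T_{k,l})\ge c_A\,k\min\Big\{2^l,\ \frac{k^2l}{\log k}\Big\}.$$
*If $l\le A\log k$, then both $\operatorname{den}(T_{k,l})$ and the largest density of a $k$-term-$l$-DNF, in any number of variables, are $\Theta(k\min\{2^l,k^2\})$, with constants depending only on $A$.*

Thus, for $l\le2\log k$, one cannot in general improve by more than a constant factor on expanding every pattern in full. Some relation between $k$ and $n$ is needed in Theorem 4.1, since every density is less than $2^n$.

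The proofs pass from sign representation to approximation. For a non-constant Boolean function $g$ and $0<\gamma<1$, let $\sigma_\gamma(g)$ be the least number of product terms in a polynomial $p$ such that
$$|p|\le\gamma\ \text{ on } g^{-1}(0),\qquad p\ge1\ \text{ on } g^{-1}(1).$$
If $\gamma<1/(2b)$, adding $b$ copies of $p$ and subtracting $1/2$ represents $g^{\vee b}$. The next theorem is a converse: interactions between the blocks cannot save much.

**Theorem 4.3** *Let $g$ be non-constant and let $P=\operatorname{den}(g^{\vee b})$. Suppose that either $g$ is the conjunction of its $l\ge2$ variables, or $g^{-1}(1)$ has measure less than $1/(2P+2)$. Let $j$ be an integer with $1\le j<b/8$, and put $\gamma=8j/b$. Then*
$$P\ge\min\Big\{\frac{b\,\sigma_\gamma(g)}{12},\ \frac{\gamma^{-j}}6\Big\}.$$

The closest earlier results concern degree. Sherstov [17] bounds the threshold degree of $g^{\vee b}$ in terms of one-sided approximation of $g$, and Bun and Thaler [7] use the same notion for hardness amplification. Removing long monomials by averaging is an idea of Krause and Pudlák [13]. Here we need to retain both the factor $b$ and an approximation error of order $1/b$.

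We begin with two lemmas. In each, $\Gamma$ is a family of non-empty sets of variables of $g$, and $K_a$ is the convex hull of the vectors $(x_S)_{S\in\Gamma}$ with $g(x)=a$.

**Lemma 4.4** *If $|\Gamma|<\sigma_\gamma(g)$, then there are distributions $\mu,\nu$ on $g^{-1}(0)$ and $\lambda$ on $g^{-1}(1)$ such that*
$$(1+\gamma)\,\mathbf E_\nu x_S=\mathbf E_\mu x_S+\gamma\,\mathbf E_\lambda x_S\qquad(S\in\Gamma\cup\{\emptyset\}).$$

**Proof:** Otherwise the compact convex sets $(1+\gamma)K_0$ and $K_0+\gamma K_1$ are disjoint. Some linear functional $p$ then satisfies $(1+\gamma)a_+<a_-+\gamma a_1$, where $a_+,a_-$ are its maximum and minimum on $K_0$, and $a_1$ is its minimum on $K_1$. Thus
$$0\le a_+-a_-<\gamma(a_1-a_+).$$
The polynomial $(p-a_+)/(a_1-a_+)$ lies in $[-\gamma,0]$ on $g^{-1}(0)$ and is at least 1 on $g^{-1}(1)$. It has at most $|\Gamma|$ product terms, a contradiction. $\square$

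**Lemma 4.5** *Let $g$ and $P$ be as in Theorem 4.3, and let $|\Gamma|\le P$. A distribution $\xi$ on $g^{-1}(0)$ can be chosen at random in such a way that, for each $S\in\Gamma$, we have $\mathbf E_\xi x_S=0$ with probability at least $1/2$.*

**Proof:** If $g$ is the conjunction, choose a non-empty $S'\subseteq[l]$ uniformly and let $\xi$ be uniform on $\{x:x_{S'}=-1\}$. Then $\mathbf E_\xi x_S=0$ unless $S'=S$, an event of probability at most $1/3$.

In the other case we show that $0\in K_0$, so that a single $\xi$ serves for all $S$. If not, some polynomial $p$ with product terms in $\Gamma$ and with $\mathbf Ep=0$ is positive on $g^{-1}(0)$. Let $\alpha$ be the measure of $g^{-1}(1)$. By (1),
$$\mathbf E|p|=2\,\mathbf E\max(-p,0)\le2\alpha(P+1)\,\mathbf E|p|<\mathbf E|p|,$$
which is impossible. $\square$

**Proof of Theorem 4.3:** Write $\sigma=\sigma_\gamma(g)$ and assume that $P<b\sigma/12$. Take a polynomial $q$ with $P$ product terms which is positive where $g^{\vee b}=0$ and negative elsewhere. Averaging a block over any distribution on $g^{-1}(0)$ leaves a polynomial with the same property on the other blocks.

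*Removing long product terms.* Keep each block independently with probability $1/2$. Average each of the others over an independently chosen distribution from Lemma 4.5, taking for $\Gamma$ the non-empty intersections of the product terms with that block.

Give an original product term weight zero if it is annihilated. Otherwise give it weight $(3/2)^\tau$, where $\tau$ is the number of kept blocks it touches. Each block that it originally touched contributes a factor of at most $\frac12\cdot\frac32+\frac12\cdot\frac12=1$ to its expected weight. So the total weight is at most $3P$ with probability at least $2/3$. Also, at least $b/2$ blocks are kept with probability at least $1/2$. Fix an outcome with both properties. The resulting polynomial, still called $q$, satisfies
$$\sum_S(3/2)^{\tau(S)}\le3P, \tag{4}$$
where the sum is over its product terms and $\tau(S)$ is the number of blocks touched by $S$.

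Let $\Gamma_i$ consist of the non-empty intersections of these product terms with block $i$. Since $\tau\le(3/2)^\tau$, we have $\sum_i|\Gamma_i|\le3P$. Hence fewer than $b/4$ blocks have $|\Gamma_i|\ge\sigma$. Fix each such block at a point of $g^{-1}(0)$. This preserves (4) and leaves $B>b/4$ blocks. For each of these, Lemma 4.4 gives distributions $\mu_i,\nu_i,\lambda_i$.

*Finding many interactions.* For $I\subseteq[B]$, let $Q(I)$ be the expectation of $q$ when the blocks are independent, block $i$ having distribution $\lambda_i$ if $i\in I$ and $\mu_i$ otherwise. Then $Q(\emptyset)>0$, and we scale $q$ so that $Q(\emptyset)=1$. For $I\ne\emptyset$ we have $Q(I)=-a_I$ with $a_I>0$.

Multiply the identities of Lemma 4.4 over the blocks, one monomial at a time. This gives
$$\sum_I\gamma^{|I|}Q(I)=(1+\gamma)^B\,\mathbf E_{\nu_1\times\dots\times\nu_B}\,q>0.$$
Therefore $\sum_{I\ne\emptyset}\gamma^{|I|}a_I<1$.

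Let $U$ be a uniformly random $j$-subset of $[B]$. It contains a given $I$ with probability at most $(j/B)^{|I|}\le(\gamma/2)^{|I|}$. Consequently $\sum_{\emptyset\ne I\subseteq U}a_I$ has expectation less than $1/2$, and is less than 1 for at least half of the sets $U$. For each of those sets,
$$\sum_{I\subseteq U}(-1)^{|I|}Q(I)>0.$$
The left side is the integral of $q$ against the signed measure
$$\prod_{i\in U}(\mu_i-\lambda_i)\times\prod_{i\notin U}\mu_i.$$
This measure annihilates every monomial which misses a block of $U$. So some product term of $q$ touches every block of $U$.

The binomial theorem gives $\binom\tau j\le2^j(3/2)^\tau$. Using (4), we conclude that
$$\frac12\Big(\frac2\gamma\Big)^j\le\frac12\binom Bj\le\sum_S\binom{\tau(S)}j\le3P\,2^j.$$
Thus $P\ge\gamma^{-j}/6$. $\square$

To apply this to conjunctions, we use a theorem of Alon [1]. If a real $N\times N$ matrix has diagonal entries at least $1/2$ and all other entries at most $\eta$ in absolute value, where $1/(2\sqrt N)\le\eta<1/4$, then its rank is at least $c\log N/(\eta^2\log(1/\eta))$.

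**Proof of Theorem 4.2:** Let $g=u_1\wedge\dots\wedge u_l$ and $0<\gamma\le1/5$, and let $p$ attain $\sigma_\gamma(g)$. The matrix with $(x,y)$ entry $p(x_1y_1,\dots,x_ly_l)$ has rank at most $\sigma_\gamma(g)+1\le2\sigma_\gamma(g)$. Its diagonal entries are at least 1, and its other entries are at most $\gamma$ in absolute value. For $l\ge5$, Alon's theorem with $\eta=\max\{\gamma,2^{-l/2}\}$ gives
$$\sigma_\gamma(g)\ge c\min\Big\{2^l,\ \frac l{\gamma^2\log(1/\gamma)}\Big\}.$$
For $l\le4$ this is trivial. Theorem 4.3 now shows that, for $l\ge2$ and $1\le j\le k/40$,
$$\operatorname{den}(T_{k,l})\ge c\min\Big\{k2^l,\ \frac{k^3l}{j^2\log k},\ \Big(\frac k{8j}\Big)^j\Big\}. \tag{5}$$

Take $j=\lceil2A+6\rceil$. If $k$ is large in terms of $A$, the last entry is at least $k^{j/2}\ge k^3l$, and the first assertion follows. Bounded values of $k$ are absorbed in $c_A$. When $l=1$ we use $\operatorname{den}(T_{k,1})\ge k$.

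The second assertion follows from Proposition 3.1(b) and the inequality $\min\{2^l,k^2l/\log k\}\ge\min\{2^l,k^2\}$. $\square$

When $k$ is large compared with $n$, many patterns must share a block. The following lemma provides suitable blocks.

**Lemma 4.6** *Let $k$ be sufficiently large, let $v=\lceil140000\ln k\rceil$ and let $1\le t\le k$. There is a non-constant $t$-term DNF $g$ on $v$ variables such that $g^{-1}(1)$ has measure at most $k^{-5}$ and carries a distribution $\lambda$ satisfying*
$$\sum_{S\in\Gamma}(\mathbf E_\lambda x_S)^2\le\frac{|\Gamma|}{t^2}+\frac{k^{1/4}}{\sqrt t}$$
*for every family $\Gamma$ of non-empty sets.*

**Proof:** Choose $t$ patterns independently. In each, include every variable independently with probability $\theta=10^{-4}$, with a fair sign. The expected measure of $g^{-1}(1)$ is at most $t(1-\theta/2)^v\le k^{-6}$.

Let $\lambda$ be the average of the uniform distributions on the $t$ subcubes. For $S\neq\emptyset$, put $e_S=\mathbf E_\lambda x_S$ and let $N_S$ be the number of patterns whose variables include $S$. Then $te_S$ is a sum of $N_S$ independent fair signs. If $N_S\le1$, we have $e_S^2\le t^{-2}$. So it remains to bound
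$$\beta=\sum_{S\neq\emptyset:\ N_S\ge2}e_S^2.$$

The expectation of $e_S^2$ is $\theta^{|S|}/t$. Also, $e_S^2\le2N_S(N_S-1)/t^2$ when $N_S\ge2$. The expected contribution of $S$ to $\beta$ is therefore at most
$$\min\{\theta^{|S|}/t,\ 2\theta^{2|S|}\}\le\sqrt{2/t}\ \theta^{3|S|/2}.$$
Hence $\mathbf E\beta\le\sqrt{2/t}\,(1+\theta^{3/2})^v\le2k^{0.14}/\sqrt t$. By Markov's inequality, both required properties hold with probability tending to 1. $\square$

**Proof of Theorem 4.1:** Since $M(n,k)\ge n$, we may assume that $k$ exceeds any given constant. Let $v$ be as in Lemma 4.6, and put $b=\min\{k,\lfloor n/v\rfloor\}$. We first show that
$$M(n,k)\ge c\min\Big\{\frac{nk^2}{j^2\log k},\ \Big(\frac b{8j}\Big)^j\Big\} \tag{6}$$
for every integer $j$ with $1\le j\le\min\{b/40,\ 1+\log(nk^2)\}$.

If $b=k$, put $l=\lfloor n/k\rfloor\ge v$. Then $2^l\ge k^2l$ and $kl\ge n/2$, so (6) follows from (5).

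Suppose that $b<k$, so that $n<kv$. Put $t=\lfloor k/b\rfloor\ge k/(2b)$ and take $g$ from Lemma 4.6. The function $g^{\vee b}$ is a $k$-term DNF on at most $n$ variables. Its density is at most $6nk^2\le k^4$, so Theorem 4.3 applies to it.

Let $\gamma=8j/b\le1/5$, and let $p$ attain $\sigma=\sigma_\gamma(g)$. We claim that $\sigma\ge k^2/(1024j^2)$. In proving this we may assume that $\sigma\le k^4$, and then (2) gives $\mathbf Ep^2\le2\gamma^2$. By the Cauchy–Schwarz inequality applied to the coefficients of $p$,
$$1\le(\mathbf E_\lambda p)^2\le2\gamma^2\Big(1+\frac\sigma{t^2}+\sqrt{2b}\,k^{-1/4}\Big).$$
Here $2\gamma^2\le1/4$. Since $j=O(\log k)$, we also have $2\gamma^2\sqrt{2b}\,k^{-1/4}\le1/4$ for large $k$. Thus $\sigma\ge t^2/(4\gamma^2)\ge k^2/(1024j^2)$, as claimed. As $b\ge n/(2v)$, Theorem 4.3 gives (6).

For (a), take $j=\lceil2A(A+2)\rceil$. When $k$ is large, this choice is permitted and $b/(8j)\ge k^{1/(2A)}$. The second entry in (6) is then at least $k^{A+2}\ge nk^2$.

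For (b), take $j=\lceil\log(nk^2)\rceil$. If $b\ge40j$, the second entry in (6) is at least $5^j\ge nk^2$, and we are done. When $b<k$, we have $j=O(\log k)$, so the condition $n\ge C\log^2k$ ensures that $b\ge40j$. The remaining case is $b=k<40j$. There the asserted bound is $O(n)$, and it follows from $M(n,k)\ge n$.

For (c), part (b) allows us to assume that $n<C\log^2k$. Then $k\to\infty$, $b\to\infty$ and $b=O(\log k)$, and it suffices to prove a lower bound of $k^{2-o(1)}$. Take $t$ and $g$ as above. Let $q$ have $P=\operatorname{den}(g^{\vee b})\le k^3$ product terms, and be positive where $g^{\vee b}=0$ and negative elsewhere.

For $0\le i\le b$, average $q$ over the first $i$ blocks, each uniform on $g^{-1}(0)$. Let $Z_i>0$ be the maximum of this average as the other blocks range over $g^{-1}(0)$. By (1),
$$\|q\|_\infty\le(P+1)\big(Z_b+bk^{-5}\|q\|_\infty\big).$$
Hence $Z_0\le2(P+1)Z_b\le k^4Z_b$. So there is an $i$ with $Z_{i-1}\le RZ_i$, where $R=k^{4/b}=k^{o(1)}$.

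Fix the blocks after $i$ at values attaining $Z_i$, and average the blocks before $i$. Call the result $\tilde q$, and put $p=1-\tilde q/Z_i$. This polynomial has at most $P$ product terms and exceeds 1 on $g^{-1}(1)$. On $g^{-1}(0)$ it has mean zero and absolute value at most $R$. Therefore $\mathbf Ep^2\le2R^2$ by (2), and $|\mathbf Ep|\le(2R^2k^{-5})^{1/2}\le1/2$. Applying Cauchy–Schwarz to the non-constant coefficients,
$$\frac14\le(\mathbf E_\lambda p-\mathbf Ep)^2\le2R^2\Big(\frac P{t^2}+\sqrt{2b}\,k^{-1/4}\Big).$$
It follows that $P\ge t^2/(16R^2)=k^{2-o(1)}$. $\square$

## 5 Accuracy on random data

Theorem 4.1 already shows that the rate in Proposition 3.1(a) is nearly the best possible. Such a rate is known to be optimal for boosting with unrestricted weak hypotheses [9]. Here the hypotheses are parities, and they may be selected and weighted in any way.

**Corollary 5.1** *Let $k\ge2$ and $P\ge k^2$. For some $n$, there is a $k$-term DNF on $n$ variables on which every function in $\mathcal P_P(n,n)$ has error at least $\exp(-C(P/k^2)\log^3P)$ under the uniform distribution.*

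**Proof:** Take $n=\lceil C_1(P/k^2)\log^3P\rceil$. If the constant $C_1$ is large enough, Theorem 4.1(b) gives $M(n,k)>P$. For a DNF attaining $M(n,k)$, every such function has error at least $2^{-n}$. $\square$

This leaves open whether far fewer than $k^2$ product terms could give moderate accuracy. For small degree, they cannot. In the rest of the paper we put
$$k=\lfloor2^l\ln2\rfloor,\qquad n=kl,\qquad T=T_{k,l},$$
and let $l\to\infty$. Then $\mathbf ET\to1/2$. By Proposition 3.1, $T$ is represented exactly with $O(k^2)$ product terms and degree $l=O(\log k)$.

**Theorem 5.2** *Fix $\epsilon>0$. Uniformly over all $P,d$ with $Pd^2\le k^{2-\epsilon}$ and all $h\in\mathcal P_P(n,d)$,*
$$\Pr[h(x)\ne T(x)]=\frac12+o(1),$$
*where $x$ is uniformly distributed on $\{-1,1\}^n$.*

For a nowhere-zero real function $\phi$ on a cube, define
$$\rho_\phi(u)=\sum_i\min\Big\{1,\ \frac{(\phi(u^{\oplus i})-\phi(u))^2}{\phi(u)^2}\Big\},$$
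where $u^{\oplus i}$ is $u$ with coordinate $i$ negated. Truncated relative derivatives of this kind were used by Kane [12]. The next lemma is a qualitative relative of the restriction lemmas in [11, 12], and we give a direct proof. It uses the Bonami inequality [14, Chapter 9], which states that $\mathbf E\phi^4\le9^r(\mathbf E\phi^2)^2$ when $\phi$ has degree at most $r$.

**Lemma 5.3** *Fix $r$. Let $e(K)$ be the supremum of $\Pr[\rho_\phi(u)\ge K]$ over all nowhere-zero polynomials $\phi$ of degree at most $r$, in any number of variables. Then $e(K)\to0$ as $K\to\infty$.*

**Proof:** Scale $\phi$ so that $\mathbf E\phi^2=1$. By the Bonami and Paley–Zygmund inequalities, $|\phi|\ge1/2$ with probability at least $\kappa=9^{-r}/2$. Also $\mathbf E\sum_i(\phi(u^{\oplus i})-\phi(u))^2\le4r$. So, for any $L>0$,
$$\Pr[\rho_\phi\ge L,\ |\phi|\ge1/8]\le256r/L.$$

Let $J$ contain each coordinate independently with probability $\theta$. Let $\psi$ be obtained from $\phi$ by fixing the coordinates outside $J$ at their values in $u$, and let $\bar\psi$ be its mean over the coordinates in $J$. A monomial of $\phi$ meets $J$ with probability at most $\theta r$. Hence $\mathbf E(\phi(u)-\bar\psi)^2\le\theta r$, and $|\phi(u)-\bar\psi|\ge1/8$ with probability at most $64\theta r$. The event $G=\{|\bar\psi|\ge1/4\}$ therefore satisfies
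$$\Pr[G]\ge\kappa-64\theta r,\qquad\Pr[G,\ \rho_\phi\ge L]\le64\theta r+256r/L.$$

Now $G$ is determined by $J$ and the coordinates outside $J$. Conditioning on these,
$$\Pr[G^c,\ \rho_\psi\ge K]\le(1-\kappa+64\theta r)\,e(K).$$

On the other hand, given $u$, the quantity $\rho_\psi$ is a sum of independent variables in $[0,1]$, and has mean $\theta\rho_\phi(u)$. If $\theta L\ge2K$, Chebyshev's inequality gives $\Pr[\rho_\phi\ge L,\ \rho_\psi<K]\le4/(\theta L)$. Adding the three estimates and taking the supremum over $\phi$,
$$e(L)\le(1-\kappa)\,e(K)+128\theta r+\frac{256r}L+\frac4{\theta L}.$$

The function $e$ is non-increasing, so it has a limit $e_\infty$. Let $L\to\infty$, then $\theta\to0$, and then $K\to\infty$. We obtain $e_\infty\le(1-\kappa)e_\infty$, whence $e_\infty=0$. $\square$

**Proof of Theorem 5.2:** Let $h=\operatorname{sgn}(q)$, where $q$ is nowhere zero and has degree at most $d$ and at most $P$ product terms. Write $x^{i\leftarrow y}$ for $x$ with block $i$ replaced by $y$. Let $\mathbf 1$ be the all-ones block, and put
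$$V(x)=\{i:h(x^{i\leftarrow\mathbf 1})\ne h(x)\}.$$

We first reduce the theorem to a bound on $V$. Let $A_i$ indicate that block $i$ equals $\mathbf 1$, and put $\alpha=2^{-l}\le1/k$. Telescoping gives
$$T-\mathbf ET=\sum_iY_i(A_i-\alpha),\qquad Y_i=(1-\alpha)^{k-i}\prod_{j<i}(1-A_j).$$
Each $Y_i$ lies in $[0,1]$ and does not depend on block $i$. Thus
$$|\operatorname{Cov}(h,T)|=\alpha\Big|\sum_i\mathbf E\big[Y_i\,(h(x^{i\leftarrow\mathbf 1})-h(x))\big]\Big|\le\frac{\mathbf E|V|}k.$$
We have $\Pr[h\ne T]=\mathbf ET+(1-2\mathbf ET)\,\mathbf Eh-2\operatorname{Cov}(h,T)$. It therefore suffices to prove that $\Pr[|V|\ge\eta k]\to0$ for each fixed $\eta>0$.

Let $s_i$ be the number of product terms touching block $i$, so that $\sum_is_i\le Pd$. Fix $x$ and $i\in V(x)$, noting that $s_i\ge1$. The polynomial $\Delta_i(y)=q(x^{i\leftarrow y})-q(x)$ has at most $s_i$ product terms. Because the sign of $q$ changes at $y=\mathbf 1$, we have $\|\Delta_i\|_\infty\ge|q(x)|$. By (1),
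$$\mathbf E_y\min\Big\{1,\frac{\Delta_i(y)^2}{q(x)^2}\Big\}\ge\frac{\mathbf E\Delta_i^2}{\|\Delta_i\|_\infty^2}\ge\frac1{2s_i}.$$

Take an independent uniform point $x'$, with blocks $x'_1,\dots,x'_k$. Let $J$ contain each block independently with probability $\theta=k^{-\epsilon/2}/d$. Define $\Delta_i$ as above for every $i$, and set
$$W=\sum_{i\in J}\min\Big\{1,\frac{\Delta_i(x'_i)^2}{q(x)^2}\Big\}.$$
Given $x$, this is a sum of independent variables in $[0,1]$. If $|V(x)|\ge\eta k$, the Cauchy–Schwarz inequality shows that its conditional mean is at least
$$\theta\sum_{i\in V(x)}\frac1{2s_i}\ge\frac{\theta|V(x)|^2}{2Pd}\ge\frac{\eta^2k^{\epsilon/2}}2.$$
This tends to infinity. By Chebyshev's inequality, for each fixed $K$,
$$\Pr[|V|\ge\eta k]\le\Pr[W\ge K]+o(1). \tag{7}$$

To bound the right side, put $r=\lceil4/\epsilon\rceil$. The probability that some product term touches more than $r$ blocks of $J$ is at most $P(d\theta)^{r+1}=o(1)$. Fix a set $J$ for which this does not happen.

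We may generate $(x,x')$ by drawing two independent uniform points and letting a fair sign $u_i$ decide which of their $i$th blocks goes to $x$, the other going to $x'$. Condition on the two points and on the signs outside $J$. Then $q(x)$ is a nowhere-zero polynomial $\phi$ of degree at most $r$ in the remaining signs, and $W=\rho_\phi$. Consequently $\Pr[W\ge K]\le e(K)+o(1)$. Since $K$ is arbitrary, (7) and Lemma 5.3 complete the proof. $\square$

We can now compare the two kinds of explanation on a sample of $m$ uniform points classified by $T$. If $m/(k\log^2k)\to\infty$, then by (3), with probability tending to 1, every $k$-term-$l$-DNF extension has error $o(1)$. In contrast, suppose that $d=k^{o(1)}$ and $m\le k^{2-\epsilon}$. Then every function in $\mathcal P_P(n,d)$ with $P\le2m$, which is the range treated in [3], has error $1/2+o(1)$, however it is chosen.

The gap is also visible in the data themselves. By [3, Theorem 4.2], whose proof applies in either convention, for given $d$ and $P\le2m$, with probability at least $1-\delta$ every extension in $\mathcal P_P(n,d)$ has error
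$$O\Big(\frac{Pd\ln n+P\ln m+\ln(1/\delta)}m\Big).$$
Take $m=k^2$ and $\delta=k^{-2}$, and apply this for each $d$ with $P=\lfloor k^{2-\epsilon}/d^2\rfloor\ge1$. The bound is $o(1)$, which no function in these classes attains, by Theorem 5.2. Hence, with probability tending to 1, the $k^2$ observations have no extension in any class $\mathcal P_P(n,d)$ with $Pd^2\le k^{2-\epsilon}$, although $k$ patterns explain them exactly.

We do not know whether the dependence on $d$ in Theorem 5.2 can be removed. Nor do we know whether the factor $\log k$ in Theorem 4.1(a) is needed. For long patterns it mirrors the logarithmic gap between the known upper and lower bounds for small-bias sets [1, 2].

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18: 3–15, 2009.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3: 289–304, 1992.

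[3] M. Anthony. Accuracy of techniques for the logical analysis of data. *Discrete Applied Mathematics*, 96–97: 247–257, 1999.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36: 929–965, 1989.

[5] J. Bruck. Harmonic analysis of polynomial threshold functions. *SIAM J. Discrete Mathematics*, 3: 168–177, 1990.

[6] J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Computing*, 21: 33–42, 1992.

[7] M. Bun and J. Thaler. Hardness amplification and the approximate degree of constant-depth circuits. arXiv:1311.1616, 2013.

[8] Y. Crama, P. L. Hammer and T. Ibaraki. Cause-effect relationships and partially defined Boolean functions. *Annals of Operations Research*, 16: 299–325, 1988.

[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121: 256–285, 1995.

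[10] J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Computer and System Sciences*, 55: 414–440, 1997.

[11] V. Kabanets, D. M. Kane and Z. Lu. A polynomial restriction lemma with applications. In *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

[12] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23: 151–175, 2014.

[13] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174: 137–156, 1997.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] R. O'Donnell and R. A. Servedio. Extremal properties of polynomial threshold functions. *J. Computer and System Sciences*, 74: 298–312, 2008.

[16] E. Oztop. Minimum-density sign representations of Boolean functions beyond the Fourier support. arXiv:2612.33232, 2026.

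[17] A. A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. *SIAM J. Computing*, 47: 1809–1857, 2018.
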